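# A Sharp Inertial Threshold for Self-Adaptive Algorithms for Finite-Dimensional Split Minimization and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration that combines inertial extrapolation, a Halpern anchor and a Mann average, applied to a nonexpansive mapping on $\mathbb R^d$ with a fixed point. Its best attainable speed changes abruptly at inertia $1/2$. If the inertial factors are at most $1/2$, every choice of parameters needs at least order $1/\varepsilon$ iterations in the worst case to reach relative residual $\varepsilon$. For every constant inertial factor above $1/2$, $O(\log^2(1/\varepsilon))$ iterations suffice, without any regularity assumption. The other parameters lie in $[0,1]$ and are computed from the lengths of earlier steps. With unbounded inertial factors, $O(\log(1/\varepsilon))$ iterations suffice. These bounds assume exact arithmetic, and our worst-case constants are doubly and singly exponential in $d$, respectively. The proof shows that this short recursion can reproduce any method that forms affine combinations of all earlier values of the mapping. As an application, the common solution of a consistent finite-dimensional split minimization and fixed point problem nearest to the anchor is approximated without using the operator norm.

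## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$. Let $f$ and $g$ be proper, lower semicontinuous, convex functions on $H_1$ and $H_2$. We write $P_\Omega$ for the metric projection onto $\Omega$ and $Fix(T)$ for the fixed point set of $T$.

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $A$ lies in another. Byrne [2] solved it with a step size that depends on $\|A\|$, and López et al. [3] replaced that step size by a self-adaptive one. Moudafi and Thakur [4] carried this idea over to the split minimization problem (SMP):
$$\text{find } x\in\arg\min f \text{ such that } Ax\in\arg\min g. \tag{1}$$

For a nonexpansive mapping $T$, the basic fixed point methods are Mann's averaging [5] and Halpern's anchoring [6]:
$$w_{n+1}=\delta_{n+1}v+(1-\delta_{n+1})Tw_n. \tag{2}$$
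For $w_1=v$ and $\delta_n=1/n$, Lieder [7] proved that
$$\|w_n-Tw_n\|\le 2\operatorname{dist}(v,Fix(T))/n. \tag{3}$$
Park and Ryu [8] showed that (3) is optimal when the dimension is unrestricted. The adaptive anchoring of He et al. [9] also has a worst-case guarantee of order $1/n$. More recently, parameter-free linear rates were obtained for contractions [10], and polynomial rates in norm were obtained under Hölder error bounds [11].

Inertia, which goes back to Polyak [12], is commonly added to such methods to make them faster. Kaewyong and Sitthithakerngkiet [13] combined these devices to find a solution of (1) that is also fixed by a nonexpansive mapping $S$:
$$\begin{aligned}u_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda\tau_nf}\big(u_n-\tau_nA^*(I-\operatorname{prox}_{\lambda g})Au_n\big),\\ x_{n+1}&=\alpha_nx_n+(1-\alpha_n)S[\delta_nv+(1-\delta_n)y_n].\end{aligned} \tag{4}$$
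Their analysis treats inertia as a vanishing perturbation. Their evidence of acceleration is numerical, with $\theta_n$ computed from $\|x_n-x_{n-1}\|$ and capped at $0.5$.

This leaves open how much the combination of inertia, anchoring and self-adaptivity can gain. We study this question for the iteration
$$\begin{aligned}w_n&=\delta_nv+(1-\delta_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ x_{n+1}&=\alpha_nw_n+(1-\alpha_n)Tw_n.\end{aligned} \tag{5}$$
It differs from the fixed point part of (4) only in averaging with $w_n$ instead of $x_n$. For $v=0$, it appears in [14].

The aims of this work are threefold:

1. To prove that on $\mathbb R^d$, inertia at most $1/2$ never improves the order of (3), whereas every constant inertia above $1/2$ allows the rate $e^{-c\sqrt n}$, with $c=c(d,\theta)>0$.
2. To obtain this acceleration for the finite-dimensional common solution problem of [13].
3. To show that, with parameters in $[0,1]$, only polynomial rates remain if any one of inertia, anchoring and self-adaptivity is removed.

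The closest result in spirit is due to Davis, Drusvyatskiy and Jiang [15]; see also [16]. They proved a local $O(\log^2(1/\varepsilon))$ bound for adaptive gradient descent under fourth-order growth. Our bound depends on the dimension, but it is global and needs neither a gradient structure nor a growth condition.

We use two ideas from elsewhere. Ellipsoid methods are known to approximate fixed points at a linear rate in fixed dimension [17,18]. We do not improve their oracle complexity; we show that the recursion (5) can carry out such a method. Our way of using a register and then restoring its contents is modeled on the register programs of Ben-Or and Cleve [19] and on catalytic computation [20].

## 2. Preliminaries

The letter $C$ denotes a positive constant that may change between occurrences. It may depend on a fixed inertial factor $\theta$, and any other dependence is displayed.

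**Lemma 1.** *Ref. [21]: Let $T$ be nonexpansive on a real Hilbert space, $q\in Fix(T)$ and $t\in(0,1)$. The unique solution of $z_t=tv+(1-t)Tz_t$ satisfies*
$$\langle z_t-v,z_t-q\rangle\le0,\qquad \|z_t-Tz_t\|\le2t\|v-q\|. \tag{6}$$
*In particular, $\|z_t-v\|$ and $\|z_t-q\|$ are at most $\|v-q\|$.*

Indeed, $t(z_t-v)=-(1-t)(z_t-Tz_t)$, the mapping $I-T$ is monotone, and $z_t-Tz_t=t(v-Tz_t)$.

**Property 1.** *Ref. [22]: For $s>0$, the mappings $\operatorname{prox}_{sf}$ and $I-\operatorname{prox}_{sf}$ are firmly nonexpansive, and $Fix(\operatorname{prox}_{sf})=\arg\min f$. The function $s\mapsto\|x-\operatorname{prox}_{sf}x\|/s$ is nonincreasing.*

**Lemma 2.** *Ref. [23]: Let $\mathcal E\subset\mathbb R^k$ be an ellipsoid with center $c$, and let $\gamma\ne0$. One can compute an ellipsoid that contains $\{c'\in\mathcal E:\langle\gamma,c'-c\rangle\le0\}$ and has volume at most $e^{-1/(2k+2)}\operatorname{vol}\mathcal E$.*

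**Lemma 3.** *Ref. [24] (Markov's inequality): A real polynomial $P$ of degree at most $n$ satisfies $|P'(1)|\le n^2\max_{[-1,1]}|P|$.*

## 3. Results

Let $T$ be a nonexpansive mapping on a real Hilbert space $H$.

---

**Algorithm 1** An inertial Halpern–Mann algorithm.

**Initialization:** Choose $v\in H$ and set $x_0=x_1=v$.

**Iterative step:** Choose $\theta_n\ge0$ and $\delta_n,\alpha_n\in[0,1]$, and compute $x_{n+1}$ by (5).

---

A *self-adaptive rule* chooses these parameters, and decides when to stop, as a function of the numbers $\|x_i-x_{i-1}\|$, $i\le n$. It has no other information about $T$.

In this section we translate the space so that $v=0$. We regard pairs in $H^2$ as columns on which real $2\times2$ matrices act, and we put
$$J_\theta=\begin{pmatrix}0&1\\-\theta&1+\theta\end{pmatrix},\quad D(s)=\begin{pmatrix}1&0\\0&s\end{pmatrix},\quad \Sigma(a)=\begin{pmatrix}1&0\\a&1\end{pmatrix},\quad Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
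An iteration with $\alpha_n=1$, $\theta_n=\theta$ and $\beta=1-\delta_n$ multiplies the pair $(x_{n-1},x_n)$ by $D(\beta)J_\theta$. We call it a *linear step*. The *size* of an invertible matrix $M$ is $\max\{\|M\|,\|M^{-1}\|\}$.

The first lemma shows that linear steps produce any matrix of positive determinant, apart from a known shrinking of the first component. This is where the threshold enters.

**Lemma 4.** *Let $M$ have positive determinant and size at most $K$, where $K\ge2$.*

*(a) Fix $\theta>1/2$. For some $\omega\in[K^{-C},1]$, the matrix $\operatorname{diag}(\omega,1)M$ is a nonempty product of at most $C\log K$ linear steps with inertia $\theta$.*

*(b) If the inertia may vary in $[0,\infty)$, then $M$ is a nonempty product of an absolutely bounded number of linear steps.*

**Proof.** Fix $\theta>0$ and write $J=J_\theta$. Call a family of matrices *attainable* if each member has a positive multiple that is a product of at most $C$ linear steps with $\beta\in[1/C,1]$.

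Put $\beta_0=\theta/(1+\theta)^2$ and $G=D(\beta_0)J$. The eigenvalues of $G$ are $\frac{\theta}{1+\theta}e^{\pm i\pi/3}$. Hence $G^6$ is a positive multiple of $I$, and $G^{-1}$ is attainable. So are $J^{-1}=G^{-1}D(\beta_0)$ and $D(1/\beta_0)=JG^{-1}$, where for the first we use
$$D(s)G^6=\big(D(s\beta_0)J\big)G^5,\qquad 0<s\le1.$$
The same identity, together with powers of $D(1/\beta_0)$, shows that $D(s)$ is attainable for $s$ in any fixed compact subset of $(0,\infty)$. Direct multiplication gives
$$JD(s)J^{-1}D(s)=s\,\Sigma\big((1+\theta)(1-1/s)\big),\qquad Q=D(1/\theta)\Sigma(-1-\theta)J.$$
Thus $Q$, the shears $\Sigma(a)$ with $|a|\le1$, and their transposes $Q\Sigma(-a)Q^3$ are attainable. The rotation through an angle $|\phi|\le\pi/2$ equals $\Sigma(-\tan\frac\phi2)^\top\Sigma(\sin\phi)\Sigma(-\tan\frac\phi2)^\top$. Therefore the family of all rotations is attainable.

By the singular value decomposition, $M$ is a positive multiple of $O_1D(s)O_2$, with rotations $O_i$ and $s\in[K^{-2},K^2]$. Split $D(s)$ into at most $C\log K$ factors $D(s')$ with $s'\in[1/2,2]$. It follows that a positive multiple of $M$ is a product of at most $C\log K$ linear steps. Taking determinants shows that the multiplier lies in $[K^{-C},K^C]$.

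(a) The matrix $D(0)J$ sends $(X,Y)$ to $(Y,0)$. After $m$ further applications of $J$, the second component is $-(\theta+\dots+\theta^m)Y$. Hence $J^mD(0)J$ has eigenvalues $0$ and $-(\theta+\dots+\theta^m)$.

Since $\theta>1/2$, we can fix $m$ with $\theta+\dots+\theta^m>1$. For a small fixed $\beta>0$, the matrix $W=(J^mD(\beta)J)^2$ then has eigenvalues $0<\ell_1<1<\ell_2$. Choose $P$ with $\det P>0$ and $PWP^{-1}=\operatorname{diag}(\ell_1,\ell_2)$.

In $PW^jP^{-1}M$, replace $P$, $P^{-1}$ and $M$ by the products found above. This gives a product of linear steps equal to
$$\rho\operatorname{diag}(\ell_1^j,\ell_2^j)M,$$
where $\rho\in[K^{-C},K^C]$ does not depend on $j$. Take the least $j\ge1$ with $\rho\ell_1^j\le1\le\rho\ell_2^j$, so that $j\le C\log K$. Dividing the parameter $\beta$ of the last step by $\rho\ell_2^j$ proves (a), with $\omega=\rho\ell_1^j$.

(b) Use the first part of the proof with $\theta=1$. For every $s>0$,
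$$J_s=\Sigma(1)D(s)\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$
So a fixed positive multiple of $D(s)$ takes a bounded number of steps. Write $M=O_1QD(s_1)Q^{-1}D(s_2)O_2$. We obtain $\rho M$ in a bounded number of steps, with $\rho$ independent of $s_1$ and $s_2$. Replacing $s_i$ by $s_i/\rho$ gives $M$. □

A *move* consists of a matrix $M$ with positive determinant and a number $\alpha\in[0,1]$. It acts on pairs by
$$(X,Y)\mapsto\big(X',\ \alpha Y'+(1-\alpha)TY'\big),\qquad\text{where }(X',Y')=M(X,Y).$$
Its size is that of $M$, and $\alpha=1$ unless stated otherwise. For $a\in[0,1]$, the transformation
$$(X,Y)\mapsto(X-aTY,\ Y+aTY) \tag{7}$$
takes two moves of size at most $3$. The first uses $(X,Y)\mapsto(X+Y,Y)$ with $\alpha=1/(1+a)$. The second uses $(X,Y)\mapsto(X-(1+a)Y,(1+a)Y)$.

A *program of length $k$* is an array of real numbers $c_{ji}$, $1\le i<j\le k+1$. It defines
$$p_1=0,\qquad b_j=Tp_j,\qquad p_j=\sum_{i<j}c_{ji}b_i.$$
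Its *output* is $p_{k+1}$, and its *weight* is $\Lambda=\max_j\sum_i|c_{ji}|$. Programs describe all methods whose points are affine combinations of $v$ and earlier values of $T$. If $\|T0\|=1$, then $\|b_j\|\le1+\|p_j\|$, and hence $\|b_j\|\le(1+\Lambda)^{j-1}$.

The next lemma adds a prescribed combination of the $b_i$ to one component. It borrows the other component and then returns it almost unchanged.

**Lemma 5.** *Fix a program of length $k$ and weight $\Lambda$, and suppose that $\|T0\|=1$. Let $0\le j\le k$, $c\in\mathbb R^j$ and $L\ge\max\{10,(1+\Lambda)^k,\|c\|_1\}$. There is a list of at most $4(3^j-1)$ moves of size at most $L^{8^j}$, independent of $T$, that sends every pair with $\|X\|,\|Y\|\le L$ to a pair with*
$$\Big\|X'-X-\sum_{i\le j}c_ib_i\Big\|\le\|c\|_1\|Y\|+\frac1L,\qquad \|Y'-Y\|\le\frac1L. \tag{8}$$

**Proof.** We use induction on $j$. For $j=0$, take the empty list. Applying $Q$ before a list and $Q^{-1}$ after it exchanges the roles of the two components in (8).

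Let $j\ge1$. We may assume $c_j\ne0$. Put $\varsigma=-\operatorname{sign}c_j$ and $\mu=L^{-6}$. Below, the induction hypothesis is always used with $L^8$ in place of $L$. The estimates show that its inputs have norm at most $L^8$.

*Step 1.* Pass to $(X_1,Y_1)=(\varsigma\mu X,\varsigma Y)$. This matrix has determinant $\mu>0$.

*Step 2.* Add $p_j$ to the second component, using the induction hypothesis. Since $\|X_1\|\le L^{-5}$, we obtain
$$\|X_2-\varsigma\mu X\|\le L^{-8},\qquad\|Y_2-\varsigma Y-p_j\|\le2L^{-4}.$$
By nonexpansiveness, $\|TY_2-b_j\|\le\|Y\|+2L^{-4}$. In particular, $\|TY_2\|\le3L$.

*Step 3.* Apply (7) with $a=\mu|c_j|$. Then
$$X_3=X_2+\varsigma\mu c_jTY_2,\qquad\|X_3\|\le4L^{-4},\qquad\|Y_3-Y_2\|\le3L^{-4}.$$

*Step 4.* Add $-p_j$ to the second component. Then
$$\|X_4-X_3\|\le L^{-8},\qquad\|Y_4-\varsigma Y\|\le5L^{-4}+4L^{-3}+L^{-8}\le5L^{-3}.$$

*Step 5.* Pass to $(X_5,Y_5)=(\varsigma X_4/\mu,\varsigma Y_4)$. We have $\|X_5-X-c_jTY_2\|\le2L^{-2}$, so
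$$\|X_5-X-c_jb_j\|\le|c_j|\|Y\|+3L^{-2},\qquad\|Y_5-Y\|\le5L^{-3}.$$

*Step 6.* Add $\sum_{i<j}c_ib_i$ to the first component. The total errors in the two components are at most $\|c\|_1\|Y\|+8L^{-2}+L^{-8}$ and $5L^{-3}+L^{-8}$. This gives (8).

We used three lists from the induction hypothesis and eight further moves of size at most $L^6$. The bounds on the number and size of the moves follow. □

**Theorem 1.** *Fix $\theta>1/2$, a program of length $k\ge1$ and weight $\Lambda$, and $\eta\in(0,1)$. There is a list of at most*
$$e^{C3^k}\log\frac{2+\Lambda}{\eta}$$
*iterations (5), with $\theta_n=\theta$ and $\delta_n,\alpha_n\in[0,1]$, that has the following property. For every $H$, every nonexpansive $T$ and every starting pair, the last iterate is within $\eta\|Tv-v\|$ of the output of the program. If $\theta_n$ may vary in $[0,\infty)$, then $C3^k$ iterations suffice, with $C$ absolute.*

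**Proof.** Two iterations with $\delta_n=\alpha_n=1$ reset the pair to $(0,0)$. If $T0=0$, all later iterates and the output vanish. Otherwise, rescale so that $\|T0\|=1$.

Apply Lemma 5 to the pair $(0,0)$ and the coefficients of $p_{k+1}$, with $L=\max\{10,(1+\Lambda)^k,1/\eta\}$, and then apply $Q^{-1}$. The second component is now within $\eta$ of $p_{k+1}$. This takes at most $4\cdot3^k$ moves of size at most $K=L^{8^k}$.

We execute these moves while maintaining
$$(x_{n-1},x_n)=(\omega X,Y) \tag{9}$$
for a known $\omega\in(0,1]$, initially equal to $1$. For the move $(M,\alpha)$, apply Lemma 4(a) to $M\operatorname{diag}(1/\omega,1)$. In the last of the resulting steps, $x_n=\omega'X'$ and $w_n=Y'$. Taking $\alpha_n=\alpha$ in that step completes the move and preserves (9).

The move costs at most $C\log(K/\omega)$ iterations, and $K/\omega'\le(K/\omega)^{C+1}$. Summing over the moves gives at most $(C+1)^{4\cdot3^k}\log K$ iterations, which proves the first bound. With variable inertia, use Lemma 4(b) and keep $\omega=1$. □

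**Assumption 1.** *The space $H$ has finite dimension $d\ge1$, and $T$ is nonexpansive with $Fix(T)\neq\emptyset$. We put $R=\operatorname{dist}(v,Fix(T))$.*

**Theorem 2.** *Consider Algorithm 1 under Assumption 1.*

*(a) For every $d$ and $N$, there is a mapping $T$ with $R=1$ such that every choice of parameters with all $\theta_n\le1/2$ gives*
$$\min_{n\le N}\|x_n-Tx_n\|\ge\frac1{10N}.$$

*(b) For every $\theta>1/2$ and $t\in(0,1/2]$, there is a self-adaptive rule with $\theta_n\equiv\theta$ that, for every $T$, stops at an index $N\le e^{C3^d}\log^2(1/t)$ with*
$$\|x_N-z_t\|\le6tR,\qquad\|x_N-Tx_N\|\le14tR. \tag{10}$$

*(c) If $\theta_n$ may vary in $[0,\infty)$, a self-adaptive rule achieves (10) with $N\le C4^d\log(1/t)$, where $C$ is absolute.*

**Proof.** (a) Let $e$ be a unit vector, $\mu=1/(5N)$ and $Tx=x+\mu(e-x)$. Put $y_n=2x_n-x_{n-1}$ and $m_n=\max\{\|x_n\|,\|y_n\|\}$. With $\beta=1-\delta_n$ and $\theta=\theta_n$,
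$$w_n=\beta(1-\theta)x_n+\beta\theta y_n,\qquad 2w_n-x_n=\big(2\beta(1-\theta)-1\big)x_n+2\beta\theta y_n.$$
The absolute values of the last two coefficients add up to $\max\{2\beta-1,\ 1-2\beta(1-2\theta)\}$. This is at most $1$ because $\theta\le1/2$. Hence both displayed vectors have norm at most $m_n$.

Since $\|x_{n+1}-w_n\|\le\mu(1+m_n)$, we get $1+m_{n+1}\le(1+2\mu)(1+m_n)$. As $m_1=0$, it follows that $\|x_n\|\le e^{2/5}-1<1/2$ for $n\le N$. The residual is therefore at least $\mu/2$.

(b), (c) A first iteration with $\alpha_1=0$ reveals $\|T0\|=\|x_2-x_1\|$. If it is zero, stop. Otherwise, normalize it to $1$.

By Theorem 1, the rule can bring the iterate as close as desired to the output of any program. We call this a *load*. One more iteration with $\delta_n=\alpha_n=1$ returns to $0$, and its length reveals the norm of the loaded vector. By polarization, two loads measure, to any prescribed accuracy, the inner product of two known combinations of the vectors $b_i$ of a program.

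Put $F=I-(1-t)T$ and $\sigma=t^2$. The mapping $F$ is $t$-strongly monotone and $2$-Lipschitz, with $Fz_t=0$ and $\|F0\|\le1$.

The rule works in stages. At the start of stage $k$ it has:

- a program with linearly independent $b_1,\dots,b_k$, whose span we call $V$;
- the coefficients of combinations $e_1,\dots,e_k$ of these vectors with $\|e_i-o_i\|\le2^{-i-1}$, where $o_1,\dots,o_k$ is the Gram–Schmidt basis of $b_1,\dots,b_k$.

Initially, $e_1=b_1=T0$. The isomorphism $E:\mathbb R^k\to V$ given by $Ec=\sum c_ie_i$ has singular values in $[1/2,2]$.

*Solving on $V$.* The mapping $\Phi(c)=E^*F(Ec)$ is $(t/4)$-strongly monotone and $8$-Lipschitz. It has a unique zero $c^*$, and $\|c^*\|\le8/t$.

Apply Lemma 2 repeatedly, starting from the ball of radius $9/t$ about $0$. If the current center $c$ lies outside this ball, use $\gamma=c$. Otherwise, use $O(k)$ loads of programs of length $k+1$ to obtain $\gamma$ with
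$$\|\gamma-\Phi(c)\|\le t\sigma/512.$$
If $\|\gamma\|\le\sigma/4$, end the search with $p=Ec$. In this case $\|P_VFp\|\le2\|\Phi(c)\|\le\sigma$.

If $\|\gamma\|>\sigma/4$, then $\Delta=\|c-c^*\|\ge\sigma/64$, so the measurement error is at most $t\Delta/8$. Consequently,
$$\langle\gamma,c-c^*\rangle\ge t\Delta^2/8,\qquad\|\gamma\|\le9\Delta.$$
The cut therefore retains the ball about $c^*$ of radius $t\Delta/72\ge t^3/4608$. Thus every ellipsoid contains the ball of radius $t^3/4608$ about $c^*$. Comparing volumes shows that the search ends after $O(k^2\log(1/t))$ cuts.

*Enlarging $V$.* Put $\nu=\operatorname{dist}(Tp,V)$ and $a=(E^*E)^{-1}E^*Tp$. Then
$$P_VTp=Ea,\qquad\nu^2=\|Tp\|^2-\langle a,E^*Tp\rangle. \tag{11}$$
Use (11) to estimate $\nu$ within $\sigma/4$. If the estimate is at most $\sigma/2$, then $\|Fp\|\le\|P_VFp\|+\nu\le2\sigma$, and the stages end.

Otherwise, $\nu\ge\sigma/4$. Extend the program by $p_{k+1}=p$ and $b_{k+1}=Tp$. Since $o_{k+1}=(Tp-Ea)/\nu$, we obtain $e_{k+1}$ by inserting sufficiently accurate estimates of $a$ and $\nu$.

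The spectrum of $E^*E$ lies in $[1/4,4]$, and $\|Tp\|\le19/t$. Hence, for both purposes, it suffices to measure the inner products among $e_1,\dots,e_k,Tp$ within $(t/2^k)^C$, for an absolute $C$. The coefficients of $e_{k+1}$ in terms of these vectors are at most $t^{-C}$ in absolute value.

*Conclusion.* There are at most $d$ stages. At the end, $\|p-z_t\|\le\|Fp\|/t\le2t$. Load $p$ with error at most $t$, and stop. Undoing the normalization gives $\|x_N-z_t\|\le3t\|Tv-v\|\le6tR$. Together with (6), this proves (10).

Stage $k$ uses $O(k^3\log(1/t))$ loads. Every program has length at most $d+1$ and weight at most $(d/t)^{Cd}$, and every requested tolerance is at least $(t/2^d)^C$. Theorem 1 now gives the bound in (b). It also gives (c), since $\sum_{k\le d}k^33^k\le C4^d$. □

For bounded inertia, the dependence on $d$ becomes polynomial when the first Picard iterates span the space.

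**Proposition 1.** *Under Assumption 1, let $\theta>1/2$ and $t\in(0,1/2]$. Suppose that $Tv\ne v$ and that the matrix $B$ with columns $(T^jv-v)/\|Tv-v\|$, $1\le j\le d$, is invertible. Then a self-adaptive rule with $\theta_n\equiv\theta$ achieves (10) with*
$$N\le Cd^4\log\frac1t\,\log\frac{d+\|B^{-1}\|}{t}.$$

**Proof.** Normalize as before and put $b_j=T^j0$. Let $\|c\|_1\le\Lambda$. Starting from $(X,0)$, alternate the moves $Y\mapsto TY$ and $X\mapsto X+c_jY$ for $j=1,\dots,d$. This *sweep* adds $\sum c_jb_j$ to $X$ exactly.

In the representation (9), these moves are executed by applying Lemma 4(a) to $I$ and to $\Sigma(\omega c_j)^\top$, whose sizes are at most $2+\Lambda$. Thus the cost of a sweep and the resulting increase of $\log(1/\omega)$ are both at most $Cd\log(2+\Lambda)$.

A sweep from $(0,0)$ followed by $Q^{-1}$ loads a combination $p$ of the $b_j$ exactly. Taking $\alpha=0$ in the last move loads $Tp$ instead. To load $Tp+z$ for another combination $z$, continue with $Q$, taking $\delta_n=1$ in its last iteration. This gives the pair $(Tp,0)$. Then sweep again and apply $Q^{-1}$. At most three moves lie outside the sweeps, so each load costs at most $Cd\log(2+\Lambda)$.

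With $O(d^2)$ loads, the rule finds $B^*B$ and hence the coefficients of the isometry $E=B(B^*B)^{-1/2}$. It then runs only stage $d$ of the preceding proof. Each cut needs the $2d$ norms $\|Tp\pm e_i\|$, and $\Lambda\le2+9\sqrt d\|B^{-1}\|/t$ throughout. There are $O(d^2\log(1/t))$ cuts, which gives the bound. □

**Remark 1.**

(a) By (3), the order in Theorem 2(a) is attained with no inertia. The lower bound also holds for (4) with $f=g=0$ and $S=T$: the same estimates apply with $\alpha_nx_n+(1-\alpha_n)w_n$ in place of $w_n$, by convexity. In particular, it covers the cap $0.5$ used in [13].

(b) The rule may wait at $v$ before its last load. Thus, for a prescribed horizon $N$, it achieves $\|x_N-Tx_N\|\le CRe^{-c\sqrt N}$ with $c=c(d,\theta)>0$. By [8], $c$ must depend on the dimension.

(c) The guarantee concerns the last iterate. The intermediate iterates return repeatedly to $v$, and the parameters do not obey the vanishing conditions of [13].

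## 4. Applications and Examples

Let $S:H_1\to H_1$ be nonexpansive, and let $\Omega$ be the set of solutions of (1) that are fixed by $S$. For a fixed $\lambda>0$, this is the zero set of
$$r(x)=\max\big\{\|x-\operatorname{prox}_{\lambda f}x\|,\ \|Ax-\operatorname{prox}_{\lambda g}Ax\|,\ \|x-Sx\|\big\}.$$
Since Theorem 2 does not depend on the conditioning of $T$, the accuracy itself can serve as the step size.

**Theorem 3.** *Let $\dim H_1=d<\infty$, $\Omega\ne\emptyset$, $R=\operatorname{dist}(v,\Omega)$ and $\theta>1/2$. For $\varepsilon\in(0,1/2]$, apply the rule of Theorem 2(b), with $t=\varepsilon^4$, to*
$$T=S\circ\operatorname{prox}_{\lambda\varepsilon f}\circ\big(I-\varepsilon A^*(I-\operatorname{prox}_{\lambda g})A\big).$$
*Whenever $\varepsilon\|A\|^2\le1$, the rule stops after at most $e^{C3^d}\log^2(1/\varepsilon)$ iterations at a point $x(\varepsilon)$ with $r(x(\varepsilon))\le5\varepsilon R$. Moreover, $x(\varepsilon)\to P_\Omega v$ as $\varepsilon\to0$.*

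*If, in addition, $\operatorname{dist}(x,\Omega)\le\kappa\,r(x)^s$ for $\|x-v\|\le R$ and some $\kappa,s>0$, then*
$$\|x(\varepsilon)-P_\Omega v\|\le6\varepsilon^4R+\sqrt{\kappa R}\,(4\varepsilon R)^{s/2}.$$

**Proof.** Put $h(x)=(I-\operatorname{prox}_{\lambda g})Ax$ and $U=I-\varepsilon A^*h$. Property 1 and $\varepsilon\|A\|^2\le1$ give
$$\|Ux-Uy\|^2\le\|x-y\|^2-\varepsilon\|h(x)-h(y)\|^2. \tag{12}$$
Hence $T$ is nonexpansive, and $\Omega\subset Fix(T)$.

Let $q=P_\Omega v$, $z=z_t$ and $y=\operatorname{prox}_{\lambda\varepsilon f}Uz$. By Lemma 1,
$$\|y-q\|\le\|z-q\|\le R,\qquad \|z-q\|\le\|Sy-q\|+2tR\le\|y-q\|+2tR.$$
Combining (12) with firm nonexpansiveness, we find that
$$\varepsilon\|h(z)\|^2+\|Uz-y\|^2\le\|z-q\|^2-\|y-q\|^2\le4\varepsilon^4R^2.$$
Thus $\|h(z)\|\le2\varepsilon^{3/2}R$, and both $\|Uz-y\|$ and $\|z-Uz\|$ are at most $2\varepsilon^2R$. By Property 1,
$$\|z-\operatorname{prox}_{\lambda f}z\|\le\varepsilon^{-1}\|z-\operatorname{prox}_{\lambda\varepsilon f}z\|\le\varepsilon^{-1}\big(\|Uz-y\|+\|z-Uz\|\big)\le4\varepsilon R.$$
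Also, $\|z-Sz\|\le\|z-Tz\|+\|y-z\|\le(2\varepsilon^4+4\varepsilon^2)R$. Therefore $r(z)\le4\varepsilon R$.

The three terms of $r$ have Lipschitz constants at most $1$, $\varepsilon^{-1/2}$ and $2$. Since $\|x(\varepsilon)-z\|\le6\varepsilon^4R$, the three separate estimates give $r(x(\varepsilon))\le5\varepsilon R$.

Finally, (6) and $\langle v-q,P_\Omega z-q\rangle\le0$ imply
$$\|z-q\|^2\le\langle v-q,z-q\rangle\le R\operatorname{dist}(z,\Omega).$$
The points $z$ lie in the compact ball of radius $R$ about $v$, and $r$ is continuous. Hence $\operatorname{dist}(z,\Omega)\to0$ as $\varepsilon\to0$. Both remaining assertions follow. □

Theorem 2(a) shows that inertia cannot be removed. The next two examples treat the other ingredients. In both, $H=\mathbb R$, $v=0$ and $R=1$.

**Example 1 (no anchor).** Let $\delta_n=0$ and $\theta_n\le1$ for all $n$. Take $Tx=x+\mu(1-x)$ with $\mu=1/(2N^2)$. Whenever $|w_n|\le1$,
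$$|x_{n+1}-x_n|\le|x_n-x_{n-1}|+2\mu.$$
By induction, for $n\le N$ we have $|x_n-x_{n-1}|\le2\mu(n-1)$, $|x_n|\le\mu n(n-1)\le1/2$ and $|w_n|\le1$. Therefore $\min_{n\le N}|x_n-Tx_n|\ge1/(4N^2)$, however the parameters are chosen.

**Example 2 (no self-adaptivity).** Let all parameters be fixed in advance, and take $Tx=1+s(x-1)$ with $s\in[-1,1)$. Then $1-x_N=P(s)$ for a polynomial $P$ of degree at most $N-1$ with $P(1)=1$. Applying Lemma 3 to $(1-s)P(s)$ gives a value of $s$ for which $|x_N-Tx_N|\ge1/N^2$.

**Remark 2.** With parameters in $[0,1]$, any two of inertia, anchoring and self-adaptivity give at best a polynomial worst-case rate at a prescribed horizon, even on the real line. Together they give the rate $e^{-c\sqrt N}$ in every fixed dimension.

## 5. Conclusions

For the self-adaptive iteration (5) in fixed dimension, inertia $1/2$ separates complexity of order $1/\varepsilon$ from polylogarithmic complexity. Above this value, a pull toward the anchor followed by inertial motion can amplify the iterate, and the recursion can then reproduce methods with unlimited memory. The acceleration carries over to consistent split minimization and fixed point problems and does not use $\|A\|$.

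The rules constructed here assume exact arithmetic and are not proposed as practical solvers. We do not know whether the dependence on $d$ can be made polynomial for all nonexpansive mappings, or whether bounded inertia allows a linear rate in every fixed dimension.
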